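\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thrm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lm}{Lemma}
\newtheorem{rmk}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hth}{\widehat{\theta}_n}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}

\title{Maximum likelihood for Gaussian fields on the symmetric group: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a Gaussian field indexed by permutations, Bachoc, Broto, Gamboa and Loubes proved that the maximum likelihood estimator of the covariance parameters is consistent and asymptotically normal, and that it can be plugged into the Kriging predictor. We give a short, self-contained proof of these results. It starts from an explicit formula for the parameter in terms of three entries of a row of the covariance matrix. The proof also shows that the plug-in prediction is accurate uniformly over the group, which these authors left open.
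\end{abstract}

\section{Introduction}

When a real output depends on the order in which $N$ items are arranged, it can be modelled by a Gaussian field on the symmetric group $S_N$. The covariance of the field is chosen in a parametric family, the parameter is fitted by maximum likelihood, and new values are predicted by Kriging. Positive definite kernels based on Kendall's distance are studied in \cite{JV,Mania}. In \cite{BBGL}, Bachoc, Broto, Gamboa and Loubes consider exponential kernels for three distances and justify the whole procedure under increasing-domain asymptotics. Their main result is the consistency and asymptotic normality of the estimator.

On Euclidean spaces, results of this kind go back to Mardia and Marshall \cite{MM}. The proof in \cite{BBGL} follows the scheme of \cite{B14,BGLV}, and the most concise account of this scheme that we know is the sketch in \cite{B21}. It has two stages. Consistency comes from a uniform law of large numbers and a global identifiability condition. Normality then comes from an expansion of the likelihood equations. This second stage needs a local identifiability condition, a law of large numbers for the Hessian, a bound on third derivatives and the Lindeberg--Feller theorem. The two identifiability conditions are assumptions in \cite{B21}, and are verified in \cite{BBGL} by two separate case analyses. Recent work such as \cite{Cas,QBL} addresses the different regime of fixed-domain asymptotics.

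Our goal is a simpler proof, and it rests on two observations. First, three entries of a row of the covariance matrix determine the parameter through a Lipschitz formula. This yields one quadratic inequality, valid on the whole parameter set, in place of the two identifiability conditions. The rate $n^{-1/2}$ then follows in one line, with no preliminary proof of consistency. Second, a single function of a matrix gives both the mean of the log-likelihood ratio and the Laplace transform of its fluctuation. One elementary estimate of this function therefore provides the curvature of the criterion, its quadratic approximation and the Gaussian limit. Once the rate is known, the prediction theorem reduces to Taylor's formula, and it holds uniformly over $S_N$.

The general principles that we use are not new. Playing a quadratic drift against the gradient of the centered log-likelihood is central to Spokoiny's theory \cite{Spo}, and a global separation bound is also used in \cite{QBL}. Comparing an estimator with the minimizer of a quadratic approximation is a classical device, see \cite{Cher} and the proof of Theorem 5.23 in \cite{vdV}. That a quadratic log-likelihood forces normality is an idea from Le Cam's theory, emphasized in \cite{Geyer}. Suprema of likelihood fields are bounded through Sobolev inequalities in \cite{Yos,TYZ}, among others. We do not invoke any theorem from these works or from \cite{BBGL}. The only limit theorem we need is the continuity theorem for Laplace transforms.

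Section \ref{s:cov} describes the kernels. Section \ref{s:GP} sets up the statistical model and states the results, and Section \ref{s:concl} concludes. Complete proofs are in the appendix.

\section{Covariance model on permutations}\label{s:cov}

Throughout, $d$ is Kendall's tau distance, the Hamming distance or Spearman's footrule distance on $S_N$, given respectively by
\begin{gather*}
d_\tau(\pi,\sigma)=\#\{i<j:\ (\pi(i)-\pi(j))(\sigma(i)-\sigma(j))<0\},\\
d_H(\pi,\sigma)=\#\{i:\ \pi(i)\neq\sigma(i)\},\qquad
d_S(\pi,\sigma)=\sum_{i=1}^N|\pi(i)-\sigma(i)|.
\end{gather*}
For $\theta_1,\theta_2>0$, set
\[
K_{\theta_1,\theta_2}(\pi,\sigma)=\theta_2\,e^{-\theta_1 d(\pi,\sigma)}.
\]
We need the following known fact \cite{JV,BBGL}, which is reproved in Appendix \ref{app:A}.

\begin{prop}\label{p:pos}
The function $d$ satisfies the triangle inequality, and the kernel $K_{\theta_1,\theta_2}$ is positive semi-definite.
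\end{prop}

\section{Gaussian fields indexed by permutations}\label{s:GP}

\subsection{Maximum likelihood}

Let $\Theta\subset\prod_{k=1}^3[\theta_{k,\min},\theta_{k,\max}]$, where $0<\theta_{k,\min}\le\theta_{k,\max}<\infty$, and let $\theta^*\in\Theta$. For each $n$, let $Y$ be a centered Gaussian field on $S_{N_n}$ with covariance $K_{\theta_1^*,\theta_2^*}$. The data are
\[
y_i=Y(\sigma_i)+\varepsilon_i,\qquad i=1,\dots,n,
\]
where $\varepsilon\sim\mathcal N(0,\theta_3^*I_n)$ is independent of $Y$. The design $(\sigma_1,\dots,\sigma_n)$ may depend on $n$. It may also be random, provided that it is independent of $(Y,\varepsilon)$. For $\theta\in(0,\infty)^3$, put
\[
R_\theta=\big[K_{\theta_1,\theta_2}(\sigma_i,\sigma_j)\big]_{i,j\le n}+\theta_3I_n,
\qquad
r_\theta(\sigma)=\big[K_{\theta_1,\theta_2}(\sigma,\sigma_i)\big]_{i\le n}.
\]
The maximum likelihood estimator $\hth$ is any measurable minimizer over $\Theta$ of
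\[
L_\theta=\frac1n\ln\det R_\theta+\frac1n\,y^TR_\theta^{-1}y .
\]
The Kriging predictor with parameter $\theta$ is $\widehat Y_\theta(\sigma)=r_\theta(\sigma)^TR_\theta^{-1}y$.

\subsection{Asymptotic results}

The assumptions on the design are those of \cite{BBGL}. They involve two constants $\beta,c>0$ that do not depend on $n$.

\medskip
\underline{Condition 1:} $d(\sigma_i,\sigma_j)\ge|i-j|^\beta$ for all $i,j\le n$.

\underline{Condition 2:} $d(\sigma_i,\sigma_{i+1})\le c$ for all $i<n$.
\medskip

We set $m=\lceil(c+1)^{1/\beta}\rceil\ge2$ and always take $n\ge2m$. The letter $C$ denotes a positive constant, which may change from line to line and depends only on $\beta$, $c$ and the bounds $\theta_{k,\min},\theta_{k,\max}$. The following statements correspond to Theorems 1, 2 and 3 of \cite{BBGL}.

\begin{thrm}\label{t:cons}
Under Conditions 1 and 2, $\E\|\hth-\theta^*\|\le C/\sqrt n$. In particular, $\hth\to\theta^*$ in probability.
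\end{thrm}

\begin{thrm}\label{t:clt}
Under Conditions 1 and 2, the eigenvalues of the $3\times3$ matrix $M$ with entries
\[
M_{kl}=\frac1{2n}\Tr\Big(R_{\theta^*}^{-1}\frac{\partial R_{\theta^*}}{\partial\theta_k}R_{\theta^*}^{-1}\frac{\partial R_{\theta^*}}{\partial\theta_l}\Big)
\]
lie in $[1/C,C]$. If $\theta^*$ is an interior point of $\Theta$, then
\begin{equation}\label{e:clt}
\sqrt n\,M^{1/2}(\hth-\theta^*)\ \xrightarrow[n\to\infty]{\mathcal L}\ \mathcal N(0,I_3).
\end{equation}
\end{thrm}

\begin{rmk}
The interior point assumption is implicit in \cite{BBGL}, where the proof uses $\nabla L_{\hth}=0$. It cannot simply be dropped, as the case $\Theta=\{\theta^*\}$ shows. Remark \ref{r:sharp} extends our proof to the exact condition on $\Theta$ under which \eqref{e:clt} holds.
\end{rmk}

\begin{thrm}\label{t:pred}
Under Conditions 1 and 2,
\[
\max_{\sigma\in S_{N_n}}\big|\widehat Y_{\hth}(\sigma)-\widehat Y_{\theta^*}(\sigma)\big|=O_\PP\Big(\sqrt{\frac{\ln n}{n}}\Big).
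\]
\end{thrm}

\begin{rmk}
Theorem 3 of \cite{BBGL} gives convergence to zero along a deterministic sequence of prediction points. The remark that follows it there asks for the convergence of the maximum, which Theorem \ref{t:pred} provides.
\end{rmk}

The three theorems are proved in Appendix \ref{app:B}.

\section{Conclusion}\label{s:concl}

The asymptotic theory of \cite{BBGL} follows from bounds on operator norms, one separation inequality and one bound on the fluctuation of the likelihood. The case analyses, the separate consistency argument, the likelihood equations, the computation of the Hessian, the Lindeberg--Feller theorem and the extraction of subsequences are no longer needed. In exchange we differentiate the kernel five times in $\theta$ instead of three, which takes no extra work for exponential kernels. Permutations enter only through Proposition \ref{p:pos}, so the proof applies to any metric space on which these kernels are positive semi-definite.

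\appendix

\section{Proof for Section \ref{s:cov}}\label{app:A}

\begin{proof}[Proof of Proposition \ref{p:pos}]
We use essentially the feature maps of \cite{BBGL}. For $d_\tau$, $d_H$ and $d_S$ respectively, let $\Phi(\sigma)$ be the vector
\[
(\one_{\sigma(i)<\sigma(j)})_{i<j},\qquad(\one_{\sigma(i)=j})_{i,j},\qquad(\one_{\sigma(i)\ge j})_{i,j},
\]
and let $\kappa=1,\frac12,1$. Then
$d(\pi,\sigma)=\kappa\|\Phi(\pi)-\Phi(\sigma)\|_1=\kappa\|\Phi(\pi)-\Phi(\sigma)\|_2^2$.
The first equality gives the triangle inequality. By the second, for $g\sim\mathcal N(0,2\kappa\theta_1I)$ and real numbers $a_\sigma$,
\[
\sum_{\pi,\sigma}a_\pi a_\sigma e^{-\theta_1d(\pi,\sigma)}=\E\Big|\sum_\sigma a_\sigma e^{\mathrm i\,g^T\Phi(\sigma)}\Big|^2\ge0.\qedhere
\]
\end{proof}

\section{Proofs for Section \ref{s:GP}}\label{app:B}

We may assume that the design is deterministic. Indeed, our constants do not depend on the design, and a limit that holds along every sequence of designs satisfying Conditions 1 and 2 is uniform over such designs. The random case then follows by conditioning.

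The symbol $\|\cdot\|$ stands for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. For $n\times n$ matrices, $\|A\|_F\le\sqrt n\|A\|$ and $\|UAV\|_F\le\|U\|\|A\|_F\|V\|$. We abbreviate $R_{\theta^*}$ to $R_*$. Derivatives are taken in $\theta$, which ranges over the box $B=\prod_{k}[\theta_{k,\min}/2,\,2\theta_{k,\max}]$. The interior of $B$ contains $\Theta$.

\subsection{The likelihood ratio}

Let $z=R_*^{-1/2}y\sim\mathcal N(0,I_n)$. For a symmetric matrix $A$ with eigenvalues $\lambda_i$, define
\[
Q(A)=z^TAz-\Tr A,\qquad\psi(A)=\sum_{i=1}^n\big(\lambda_i-\ln(1+\lambda_i)\big).
\]
Whenever $\psi(A)$ appears, it is understood that all $\lambda_i>-1$. This is the case for
\[
A_\theta=R_*^{1/2}R_\theta^{-1}R_*^{1/2}-I_n,
\]
which vanishes at $\theta^*$. By the definition of $L_\theta$,
\begin{equation}\label{e:LR}
n(L_\theta-L_{\theta^*})=z^TA_\theta z-\ln\det(I_n+A_\theta)=Q(A_\theta)+\psi(A_\theta).
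\end{equation}
The map $Q$ is linear, and $Q(A)$ has the law of $\sum_i\lambda_i(z_i^2-1)$. Hence
\begin{equation}\label{e:Q}
\E\,Q(A)^2=2\|A\|_F^2,\qquad\E\,e^{-Q(A)/2}=e^{\psi(A)/2}.
\end{equation}
Finally, Taylor's formula gives $\lambda-\ln(1+\lambda)=\lambda^2/(2(1+s)^2)$ for some $s$ between $0$ and $\lambda$. Thus
\begin{equation}\label{e:psi}
\frac{\|A\|_F^2}{2(1+\|A\|)^2}\le\psi(A)\le\frac{\|A\|_F^2}{2(1-\|A\|)^2},
\end{equation}
where the upper bound requires $\|A\|<1$.

\subsection{Lemmas}

The first lemma is the usual summability estimate. Its proof, including the use of a nearest design point, follows \cite{BBGL}.

\begin{lm}\label{l:bounds}
For every multi-index $\alpha$, the quantities
\[
\|\partial^\alpha r_\theta(\sigma)\|_1,\qquad\|\partial^\alpha R_\theta\|,\qquad\|\partial^\alpha(R_\theta^{-1})\|,\qquad\|\partial^\alpha A_\theta\|
\]
are bounded by a constant $C_\alpha$, uniformly in $n$, the design, $\theta\in B$ and $\sigma\in S_{N_n}$.
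\end{lm}

\begin{proof}
With $\delta=\theta_{1,\min}/8$, we have $|\partial^\alpha(\theta_2e^{-\theta_1t})|\le C_\alpha e^{-2\delta t}$ for $t\ge0$ and $\theta\in B$. If $\sigma_j$ is a design point nearest to $\sigma$, then $|i-j|^\beta\le d(\sigma_i,\sigma_j)\le2d(\sigma,\sigma_i)$ for all $i$. Therefore
\[
\|\partial^\alpha r_\theta(\sigma)\|_1\le C_\alpha\sum_{l\in\mathbb Z}e^{-\delta|l|^\beta}<\infty .
\]
The columns of $R_\theta-\theta_3I_n$ are the vectors $r_\theta(\sigma_i)$, and the norm of a symmetric matrix is at most the largest $\ell^1$ norm of a column. This gives the second bound. Proposition \ref{p:pos} gives $\|R_\theta^{-1}\|\le1/\theta_3$. The last two bounds follow by iterating $\partial_k(R_\theta^{-1})=-R_\theta^{-1}(\partial_kR_\theta)R_\theta^{-1}$.
\end{proof}

The next lemma replaces Lemmas 4 and 5 of \cite{BBGL}. Those lemmas also examine a few diagonals of $R_\theta$, chosen case by case. Here three fixed diagonals suffice, because we solve for $\theta$.

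\begin{lm}\label{l:sep}
For all $\theta\in B$, we have $n\|\theta-\theta^*\|^2\le C\|A_\theta\|_F^2$.
\end{lm}

\begin{proof}
Fix $i\le n-m$, and let $a=d(\sigma_i,\sigma_{i+1})$ and $b=d(\sigma_i,\sigma_{i+m})$. Conditions 1 and 2 and the triangle inequality give $a\le c$ and $c+1\le b\le mc$. The entries $(i,i)$, $(i,i+1)$ and $(i,i+m)$ of $R_\theta$ are
\[
x_0=\theta_2+\theta_3,\qquad x_1=\theta_2e^{-a\theta_1},\qquad x_2=\theta_2e^{-b\theta_1},
\]
so that
\[
\theta_1=\frac{\ln x_1-\ln x_2}{b-a},\qquad\theta_2=x_1e^{a\theta_1},\qquad\theta_3=x_0-\theta_2 .
\]
Here $b-a\ge1$ and $0\le a\le c$. Moreover, $x_1$ and $x_2$ stay in a fixed compact subinterval of $(0,\infty)$, on which $\ln$ is Lipschitz. Using the three formulas in turn, we get $\|\theta-\theta^*\|^2\le C\|x-x^*\|^2$, where $x^*$ is the value of $x=(x_0,x_1,x_2)$ at $\theta^*$. Summing over the $n-m\ge n/2$ values of $i$ yields
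\[
n\|\theta-\theta^*\|^2\le C\|R_*-R_\theta\|_F^2 .
\]
Since $R_*-R_\theta=R_\theta R_*^{-1/2}A_\theta R_*^{1/2}$, Lemma \ref{l:bounds} completes the proof.
\end{proof}

\begin{lm}\label{l:noise}
Let $G(\theta)=Q(A_\theta)/\sqrt n$ and $\xi_n=\sup_{B}(\|\nabla G\|+\|\nabla^2G\|)$. Then $\E\,\xi_n\le C$.
\end{lm}

\begin{proof}
A smooth function $f$ on a compact interval $J$ satisfies $\sup_J|f|\le|J|^{-1}\int_J|f|+\int_J|f'|$. Applying this to each variable in turn, we get, for $f$ smooth on $B$,
\[
\sup_B|f|\le C\sum_{\gamma\in\{0,1\}^3}\int_B|\partial^\gamma f|.
\]
Take for $f$ the first and second partial derivatives of $G$. It then suffices to bound $\E|\partial^\alpha G(\theta)|$ for $|\alpha|\le5$, uniformly in $\theta$. By linearity, $\partial^\alpha G(\theta)=Q(\partial^\alpha A_\theta)/\sqrt n$. By \eqref{e:Q} and Lemma \ref{l:bounds}, its second moment is $2\|\partial^\alpha A_\theta\|_F^2/n\le2C_\alpha^2$.
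\end{proof}

\subsection{Proof of Theorem \ref{t:cons}}

\begin{proof}
By \eqref{e:psi} and Lemmas \ref{l:bounds} and \ref{l:sep}, $\psi(A_\theta)\ge n\|\theta-\theta^*\|^2/C$ on $B$. Since $G(\theta^*)=0$ and $B$ is convex, $|Q(A_\theta)|\le\sqrt n\,\xi_n\|\theta-\theta^*\|$. So \eqref{e:LR} gives
\[
0\ge n(L_{\hth}-L_{\theta^*})\ge\frac nC\|\hth-\theta^*\|^2-\sqrt n\,\xi_n\|\hth-\theta^*\| .
\]
Thus $\sqrt n\|\hth-\theta^*\|\le C\xi_n$, and Lemma \ref{l:noise} applies.
\end{proof}

\subsection{Proof of Theorem \ref{t:clt}}

\begin{proof}
\underline{Step 1: the matrix $M$.}
The derivative of $A_\theta$ at $\theta^*$ in the direction $h\in\R^3$ is
\[
D(h)=-\sum_{k=1}^3h_kR_*^{-1/2}(\partial_kR_{\theta^*})R_*^{-1/2},
\qquad\text{so that}\qquad\|D(h)\|_F^2=2n\,h^TMh .
\]
Lemma \ref{l:bounds} gives $\|D(h)\|\le C\|h\|$, hence $h^TMh\le C\|h\|^2$. Apply Lemma \ref{l:sep} at $\theta^*+th$, divide by $t^2$ and let $t\to0$. This gives $\|h\|^2\le C\,h^TMh$, and the eigenvalue bounds are proved.

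\medskip
\underline{Step 2: quadratic approximation.}
For $u\in\R^3$, put
\[
\theta(u)=\theta^*+(nM)^{-1/2}u,\qquad D_u=D(\theta(u)-\theta^*).
\]
As $Q(D_u)$ is linear in $u$, we can write $Q(D_u)=-2u^TZ_n$ for a random vector $Z_n\in\R^3$.

Fix $\rho>0$ and let $\|u\|\le\rho$. Then $\|\theta(u)-\theta^*\|\le C\rho/\sqrt n$, so $\theta(u)\in B$ for large $n$. Step 1 and Taylor's formula for $A_\theta$ give
\[
\|D_u\|_F^2=2\|u\|^2,\qquad\|D_u\|\le\frac{C\rho}{\sqrt n},\qquad
\|A_{\theta(u)}-D_u\|_F\le\sqrt n\,\|A_{\theta(u)}-D_u\|\le\frac{C\rho^2}{\sqrt n}.
\]
Thus both $D_u$ and $A_{\theta(u)}$ have operator norm tending to $0$ and squared Frobenius norm tending to $2\|u\|^2$. By \eqref{e:psi},
\begin{equation}\label{e:lim}
\psi(D_u)\to\|u\|^2\quad\text{and}\quad\psi(A_{\theta(u)})\to\|u\|^2,\qquad\text{uniformly for }\|u\|\le\rho .
\end{equation}
Taylor's formula for $G$ gives $|Q(A_{\theta(u)})-Q(D_u)|\le C\rho^2\xi_n/\sqrt n$. By \eqref{e:LR} and Lemma \ref{l:noise}, we obtain
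\begin{equation}\label{e:quad}
n(L_{\theta(u)}-L_{\theta^*})=\|u-Z_n\|^2-\|Z_n\|^2+o_\PP(1),\qquad\text{uniformly for }\|u\|\le\rho .
\end{equation}

\medskip
\underline{Step 3: the limit law.}
By \eqref{e:Q} and \eqref{e:lim}, for every $u$ and for $n$ large,
\[
\E\,e^{u^TZ_n}=e^{\psi(D_u)/2}\longrightarrow e^{\|u\|^2/2}.
\]
Pointwise convergence of Laplace transforms to that of a Gaussian law implies convergence in distribution (\cite{Cur}, applied to each linear form). Hence $Z_n\to\mathcal N(0,I_3)$ in distribution.

Let $\widehat u_n=\sqrt nM^{1/2}(\hth-\theta^*)$, so that $\hth=\theta(\widehat u_n)$. By Theorem \ref{t:cons} and Step 1, $\widehat u_n$ is bounded in probability, as is $Z_n$. Since $\rho$ is arbitrary, we may use \eqref{e:quad} at both of these points. As $\theta^*$ is interior to $\Theta$, the event $\{\theta(Z_n)\in\Theta\}$ has probability tending to one. On this event,
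\begin{equation}\label{e:comp}
0\ge n\big(L_{\theta(\widehat u_n)}-L_{\theta(Z_n)}\big)=\|\widehat u_n-Z_n\|^2+o_\PP(1).
\end{equation}
Therefore $\widehat u_n-Z_n\to0$ in probability, which proves \eqref{e:clt}.
\end{proof}

\begin{rmk}\label{r:sharp}
Let $g_n(h)=\dist(h,\sqrt n(\Theta-\theta^*))$. For deterministic designs, \eqref{e:clt} holds if and only if $g_n(h)\to0$ for every $h\in\R^3$. Sufficiency extends to random designs as before.

Suppose that $g_n\to0$ pointwise. The $g_n$ are $1$-Lipschitz, so the convergence is locally uniform and $g_n(M^{-1/2}Z_n)=o_\PP(1)$. We can thus choose $Z_n'=Z_n+o_\PP(1)$ with $\theta(Z_n')\in\Theta$, and \eqref{e:comp} holds with $L_{\theta(Z_n')}$ in place of $L_{\theta(Z_n)}$.

Conversely, suppose that $g_n(h)\ge\epsilon>0$ along a subsequence. Then $\|\widehat u_n-M^{1/2}h\|\ge\epsilon/C$. The points $M^{1/2}h$ are bounded, so along a further subsequence $\widehat u_n$ avoids a fixed open ball. This rules out \eqref{e:clt}.
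\end{rmk}

\subsection{Proof of Theorem \ref{t:pred}}

\begin{proof}
Let $W_n$ be the largest absolute value of a coordinate of the four vectors $R_\theta^{-1}y$ and $\partial_k(R_\theta^{-1})y$, $k=1,2,3$, at $\theta=\theta^*$. By Lemma \ref{l:bounds}, these $4n$ centered Gaussian variables have bounded variances. Hence $\PP(W_n>t)\le8ne^{-t^2/C}$, and $W_n=O_\PP(\sqrt{\ln n})$.

Differentiate $\widehat Y_\theta(\sigma)=r_\theta(\sigma)^TR_\theta^{-1}y$ and use Lemma \ref{l:bounds} again. For all $\sigma\in S_{N_n}$ and $\theta\in B$, we find
\[
\|\nabla\widehat Y_{\theta^*}(\sigma)\|\le CW_n,\qquad\|\nabla^2\widehat Y_\theta(\sigma)\|\le C\|y\| .
\]
By Taylor's formula,
\[
\max_{\sigma\in S_{N_n}}\big|\widehat Y_{\hth}(\sigma)-\widehat Y_{\theta^*}(\sigma)\big|
\le CW_n\|\hth-\theta^*\|+C\|y\|\,\|\hth-\theta^*\|^2 .
\]
Since $\E\|y\|^2=n(\theta_2^*+\theta_3^*)$, Theorem \ref{t:cons} shows that the two terms on the right are $O_\PP(\sqrt{(\ln n)/n})$ and $O_\PP(1/\sqrt n)$.
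\end{proof}

\end{document}
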